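# A Short Proof of the Phase Diagram for AI-Assisted Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Why do two thresholds suffice to decide whether a human, an AI, or their team classifies best? Kong et al. (2026) derive these thresholds for a worker who ignores the overlap between her evidence and the AI's. We give a short proof of their full phase-diagram theorem. Exchanging the two agents while inverting the trust weight leaves the team's decision unchanged, so one identity yields both boundaries. In the resulting form, the team's comparison with the AI is visibly monotone in capability and overlap, and a single evaluation orders the thresholds. The proof uses no derivatives, no estimates of square roots, and no separate arguments for the three overlap regimes. The same identity reduces partial awareness of the overlap to complete neglect.

## 1 Introduction

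Two decision-makers together can do worse than the better one alone. This happens for pairs of observers with very different sensitivities (Bahrami et al., 2010) and for many human-AI teams (Vaccaro et al., 2024). One mechanism is correlation neglect, in which shared evidence is treated as new (Enke and Zimmermann, 2019). Kong et al. (2026) analyze it in a Gaussian classification model. Their main result, Theorem 3.2, gives two explicit thresholds in AI capability that separate the regions where the human, the team, and the AI are most accurate.

The only earlier proof we know is theirs (Appendix D). It is elementary and has five steps. It compares the team with the human, the team with the AI, and the human with the AI. It then checks three overlap regimes in turn. Finally, it differentiates a quotient containing a square root and determines the sign in two cases, one of which needs a further squaring.

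Our main contribution is a proof with one comparison in place of three. We express the effect of consulting a partner through two ratios, the share of the partner's evidence that is new and the partner's relative shortfall in capability. Applied to each agent, this gives two monotone functions that agree when the agents are equally capable. The regions, the order of the thresholds, and their monotonicity can all be read from these functions. We derive everything from the model, including the accuracy formula.

The argument has two by-products. It proves that both thresholds increase with trust, which Kong et al. state without proof. It also determines the regions under partial correlation awareness, which they describe qualitatively. Their extension to unequal priors (Appendix F) is a separate theorem and is not treated here.

Our proof draws on several lines of work. The model and theorem belong to Kong et al., who build on the overlap coefficient and regimes that Amin et al. (2026) introduced for squared-loss estimation. Ranking linear combinations of Gaussian scores by signal-to-noise ratio is classical; see Su and Liu (1993) and Poh and Bengio (2005). The comparison in Lemma 3.1 is also known: it rearranges Step 1 of the original proof, and it appears in standardized coordinates as Theorem 1(a) of Kim and Park (2026). We reprove it in one line. What we add is that its ratio form, used with the agents exchanged, replaces the calculations in the other four steps. Section 2 sets up the model, Section 3 states the results, and Appendices A and B contain all proofs.

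## 2 Model

A label $Y$ is uniform on $\{0,1\}$. Given $Y$, finitely many cues $X_k\sim\mathcal N(\mu_Y,\sigma^2)$ are drawn independently, where $\mu_0\ne\mu_1$. The human $H$ and the AI $A$ see nonempty sets of cues $\mathcal X_H$ and $\mathcal X_A$. Let $\ell_H$ and $\ell_A$ be the log-likelihood ratios of what they see. With $\theta=(\mu_1-\mu_0)^2/(2\sigma^2)$, put

$$
\tau_H=\theta|\mathcal X_H|,\qquad \tau_A=\theta|\mathcal X_A|,\qquad \tau_\cap=\theta|\mathcal X_H\cap\mathcal X_A|,\qquad \lambda=\frac{\tau_\cap}{\tau_A}.
$$

The numbers $\tau_H,\tau_A$ are the *capabilities*, and $\lambda$ is the *overlap*. A score predicts $Y=1$ when it is positive and $Y=0$ otherwise. Its *accuracy* is the probability that this prediction is right.

**Lemma 2.1 (Weighted scores).** *For real $u,v$, the score $u\ell_H+v\ell_A$ has conditional law $\mathcal N((2Y-1)m,\,2V)$, where*

$$
m=u\tau_H+v\tau_A,\qquad V=u^2\tau_H+2uv\tau_\cap+v^2\tau_A.
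$$

*If $u,v\ge0$ are not both zero, then $m,V>0$ and the accuracy is*

$$
\Phi\big(m/\sqrt{2V}\big), \tag{1}
$$

*where $\Phi$ is the standard normal distribution function.*

Our proof of the phase diagram uses only formula (1). We therefore allow all $\tau_H,\tau_A>0$ and $\lambda\in[0,1]$, with $\tau_\cap=\lambda\tau_A$. This covers every jointly Gaussian pair with these moments, whether or not it comes from a cue pool.

### 2.1 The Worker's Decision Rule

The worker has *awareness* $\alpha\in[0,1]$ and *trust* $\beta>0$, written $\hat\alpha,\hat\beta$ by Kong et al. She computes posterior log-odds from $(\ell_H,\ell_A)$ as though the overlap were $\alpha\lambda$, and then multiplies the coefficient of $\ell_A$ by $\beta$.

*Correlation neglect* is the case $\alpha=0$. She then regards the signals as conditionally independent and adds their log-likelihood ratios. After the trust adjustment, her score is

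$$
\ell_H+\beta\ell_A .
$$

## 3 Analysis

### 3.1 Performance Objective

Write $\mathcal A_H$, $\mathcal A_{AI}$ and $\mathcal A_{HA}$ for the accuracies of $\ell_H$, $\ell_A$ and the worker's score. There is *impairment*, *automation* or *complementarity* when the first, second or third of these, respectively, is largest. At a tie, each tied label applies. Throughout, equality of signs includes the case in which both quantities vanish.

**Lemma 3.1 (When a partner helps).** *Let $\{B,C\}=\{H,A\}$ and $w>0$. The change in accuracy from $\ell_B$ to $\ell_B+w\ell_C$ has the sign of*

$$
2\Big(1-\frac{\tau_\cap}{\tau_C}\Big)-w\Big(1-\frac{\tau_C}{\tau_B}\Big). \tag{2}
$$

The first bracket is the share of the partner's evidence that is new. The second is the partner's relative shortfall in capability.

### 3.2 Phase Diagram

**Theorem 3.2 (Phase diagram; Kong et al., 2026).** *Let $\alpha=0$ and $\beta>0$. Set*

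$$
\tau_{\rm aug}=\frac{\beta+2\lambda-2}{\beta}\,\tau_H,\qquad
\tau_{\rm auto}=
\begin{cases}
\dfrac{2\beta-1+\sqrt{(2\beta-1)^2+8\beta\lambda}}{4\beta\lambda}\,\tau_H, & \lambda>0,\\[2mm]
\tau_H/(1-2\beta), & \lambda=0,\ \beta<1/2,\\[1mm]
+\infty, & \lambda=0,\ \beta\ge1/2.
\end{cases}
$$

*The following hold for all $\tau_H,\tau_A>0$.*

1. *Low overlap, $\lambda\le1-\beta/2$. There is complementarity for $\tau_A<\tau_{\rm auto}$ and automation for $\tau_A\ge\tau_{\rm auto}$.*
2. *Moderate overlap, $1-\beta/2<\lambda<1$. There is impairment for $\tau_A<\tau_{\rm aug}$, complementarity for $\tau_{\rm aug}\le\tau_A\le\tau_{\rm auto}$, and automation for $\tau_A>\tau_{\rm auto}$.*
3. *High overlap, $\lambda=1$. Both thresholds equal $\tau_H$, and complementarity holds exactly at $\tau_A=\tau_H$.*

*As functions of $\lambda$, the threshold $\tau_{\rm aug}$ increases strictly on $[0,1]$ and $\tau_{\rm auto}$ decreases strictly on $(0,1]$.*

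The proof rests on three observations. Write $t=\tau_A/\tau_H$.

**Insight 1: The two boundaries come from the same comparison.** The scores $\ell_H+\beta\ell_A$ and $\ell_A+\beta^{-1}\ell_H$ make identical decisions. A human who gives the AI weight $\beta$ therefore acts like an AI that gives the human weight $1/\beta$, and Lemma 3.1 applies to both.

**Insight 2: The ratio form displays monotonicity.** From the AI's side, (2) reads $2(1-\lambda t)-\beta^{-1}(1-1/t)$. This decreases in both $t$ and $\lambda$, so its zero in $t$ moves left as $\lambda$ grows. The original proof works with a quadratic proportional to $t$ times this expression. That quadratic need not be monotone, and its explicit root is differentiated instead.

**Insight 3: Equal capability orders the thresholds.** At $t=1$ neither agent has a shortfall, and both comparisons equal $2(1-\lambda)$. Hence $\tau_H$ lies between the thresholds, and they meet there exactly when $\lambda=1$.

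The same two comparisons show how trust moves the boundaries.

**Corollary 3.3 (Effect of trust).** *For $0<\lambda<1$, both thresholds increase strictly with $\beta$, and $\tau_H<\tau_{\rm auto}<\tau_H/\lambda$.*

### 3.3 Partial Correlation Awareness

The next result is not needed for Theorem 3.2. It says that, for ranking the three accuracies, recognizing part of the shared evidence is equivalent to deleting that part from both agents.

**Proposition 3.4 (Reduction to correlation neglect).** *Let $\alpha\in[0,1]$ satisfy $\alpha\tau_\cap<\min(\tau_H,\tau_A)$, and put*

$$
\tau_H'=\tau_H-\alpha\tau_\cap,\qquad \tau_A'=\tau_A-\alpha\tau_\cap,\qquad \tau_\cap'=\tau_\cap-\alpha\tau_\cap .
$$

*The ranking of $\mathcal A_H,\mathcal A_{AI},\mathcal A_{HA}$, including ties, is the same for the worker $(\alpha,\beta)$ at the original parameters as for the worker $(0,\beta)$ at the primed parameters.*

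For example, suppose each agent holds a cue that the other lacks, and let $\alpha=1$. The primed overlap is then zero. For $1/2\le\beta\le2$ the primed thresholds satisfy $\tau'_{\rm aug}\le0$ and $\tau'_{\rm auto}=\infty$. A fully aware worker whose trust is within a factor of two of the Bayesian value $1$ thus achieves complementarity whatever the capabilities are.

## 4 Conclusion

The phase diagram of Kong et al. follows from one criterion for when a partner helps, applied once to each agent. Its monotone form gives the geometry of the regions, and the closed-form thresholds are needed only to name its zeros. The same criterion accounts for the effects of trust and of partial awareness.

## A Proofs for Section 2

**Proof of Lemma 2.1.** Cue $k$ has log-likelihood ratio

$$
\frac{\mu_1-\mu_0}{\sigma^2}\Big(X_k-\frac{\mu_0+\mu_1}{2}\Big).
$$

Given $Y$, these variables are independent with law $\mathcal N((2Y-1)\theta,2\theta)$. The score sums them with coefficients $c_k=u\mathbf 1\{k\in\mathcal X_H\}+v\mathbf 1\{k\in\mathcal X_A\}$. Since $\theta\sum c_k=m$ and $\theta\sum c_k^2=V$, it has the stated law. When $V>0$, its sign is correct with probability $\Phi(m/\sqrt{2V})$ under either label. ∎

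## B Proofs for Section 3

**Proof of Lemma 3.1.** By (1), accuracy increases strictly with $m^2/V$, and this ratio equals $\tau_B$ for $\ell_B$. The change on passing to $\ell_B+w\ell_C$ therefore has the sign of

$$
\frac{(\tau_B+w\tau_C)^2}{\tau_B}-\big(\tau_B+2w\tau_\cap+w^2\tau_C\big)
= w\tau_C\Big[2\Big(1-\frac{\tau_\cap}{\tau_C}\Big)-w\Big(1-\frac{\tau_C}{\tau_B}\Big)\Big].\qquad ∎
$$

**Proof of Theorem 3.2.** Let $t,t_{\rm aug},t_{\rm auto}$ denote $\tau_A,\tau_{\rm aug},\tau_{\rm auto}$ divided by $\tau_H$.

*Step 1: One comparison, used twice.* Apply Lemma 3.1 to the equivalent scores $\ell_H+\beta\ell_A$ and $\ell_A+\beta^{-1}\ell_H$. The differences $\mathcal A_{HA}-\mathcal A_H$ and $\mathcal A_{HA}-\mathcal A_{AI}$ have the respective signs of

$$
F=2(1-\lambda)-\beta(1-t),\qquad G=2(1-\lambda t)-\beta^{-1}(1-1/t).
$$

Here $F=\beta(t-t_{\rm aug})$, and $G$ decreases strictly in both $t$ and $\lambda$. By its definition, $t_{\rm auto}$ is the positive root of $\beta tG=1+(2\beta-1)t-2\beta\lambda t^2$, or is $+\infty$ when this polynomial is positive for all $t>0$. Hence

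$$
\operatorname{sgn}F=\operatorname{sgn}(t-t_{\rm aug}),\qquad \operatorname{sgn}G=\operatorname{sgn}(t_{\rm auto}-t). \tag{3}
$$

*Step 2: Reading off the diagram.* At $t=1$ we have $F=G=2(1-\lambda)$. By (3), $t_{\rm aug}\le1\le t_{\rm auto}$, with equalities exactly when $\lambda=1$. Thus (3) gives

- $\mathcal A_H>\mathcal A_{HA}>\mathcal A_{AI}$ for $t<t_{\rm aug}$;
- $\mathcal A_{HA}\ge\max(\mathcal A_H,\mathcal A_{AI})$ for $t_{\rm aug}\le t\le t_{\rm auto}$, with $\mathcal A_{HA}=\mathcal A_{AI}$ at $t=t_{\rm auto}$;
- $\mathcal A_{AI}>\mathcal A_{HA}>\mathcal A_H$ for $t>t_{\rm auto}$.

The threshold $t_{\rm aug}=1-2(1-\lambda)/\beta$ increases strictly in $\lambda$ and is positive exactly when $\lambda>1-\beta/2$. This proves parts 1–3.

Finally, take $0<\lambda<\lambda'\le1$ and $t=t_{\rm auto}(\lambda)$. Then $G(t,\lambda')<G(t,\lambda)=0$, so $t_{\rm auto}(\lambda')<t_{\rm auto}(\lambda)$ by (3). ∎

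**Proof of Corollary 3.3.** The expression $t_{\rm aug}=1-2(1-\lambda)/\beta$ increases strictly in $\beta$. The function $G$ is positive at $t=1$ and equals $-(1-\lambda)/\beta<0$ at $t=1/\lambda$, so $1<t_{\rm auto}<1/\lambda$. For $t>1$, $G$ increases strictly in $\beta$. Raising $\beta$ therefore makes $G$ positive at its former zero, and (3) shows that $t_{\rm auto}$ rises. ∎

**Proof of Proposition 3.4.** The worker believes that $(\ell_H,\ell_A)$ is conditionally Gaussian with mean $(2Y-1)(\tau_H,\tau_A)$ and covariance $2M$, where

$$
M=\begin{pmatrix}\tau_H&\alpha\tau_\cap\\ \alpha\tau_\cap&\tau_A\end{pmatrix}.
$$

The hypothesis gives $\det M>0$. Before the trust adjustment, her log-odds are

$$
(\tau_H,\tau_A)\,M^{-1}\begin{pmatrix}\ell_H\\ \ell_A\end{pmatrix}
=\frac{\tau_A\tau_H'\,\ell_H+\tau_H\tau_A'\,\ell_A}{\det M}.
$$

Let $\{B,C\}=\{H,A\}$, and put $b=\beta$ if $C=A$ and $b=1/\beta$ if $C=H$. Her final score is a positive multiple of $\ell_B+w\ell_C$, where $w\tau_C/\tau_B=b\,\tau_C'/\tau_B'$. Priming subtracts the same amount from $\tau_B,\tau_C,\tau_\cap$, so

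$$
2(\tau_C-\tau_\cap)-\frac{w\tau_C}{\tau_B}(\tau_B-\tau_C)
=2(\tau_C'-\tau_\cap')-\frac{b\,\tau_C'}{\tau_B'}(\tau_B'-\tau_C').
$$

The left side is $\tau_C$ times (2) for the original worker. The right side is $\tau_C'$ times (2) for the worker $(0,\beta)$ at the primed parameters, which are allowed because $\tau_H',\tau_A'>0$ and $0\le\tau_\cap'\le\tau_A'$. By Lemma 3.1, the team compares with each agent in the same way in both problems. The comparison between the agents is also preserved, since $\tau_H-\tau_A=\tau_H'-\tau_A'$. ∎
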